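\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\dR}{\mathsf{d}_R}
\newcommand{\Hone}{\mathcal{H}^1}

\begin{document}
\title{Maximal Supercapacitor Storage for Given Volume and Interface Area: Optimality of Slit Pores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Supercapacitors store charge along the electrode--electrolyte interface, and topology optimization of their electrodes returns porous structures that depend on the initial guess. We ask how much charge any electrode can store with a given electrolyte volume and a given interface area. For the nonlinear Poisson--Boltzmann model in the plane, we prove that the sharp bound is the charge of a slit pore with the same ratio of volume to interface. This holds at every voltage, for every electrode permittivity and for designs of arbitrary topology. The same bound holds in every dimension for mean-convex pores, including those bounded by the gyroid. For an ideal conductor in a large rectangle, we deduce the optimal value of the perimeter-penalized design problem up to a boundary term, and we show that nearly optimal connected electrodes form slits of an explicit width near most points. The planar proof combines a nonlinear test function with interior parallels in the metric defined by the counterion concentration.
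\end{abstract}

\section{Introduction}
A supercapacitor holds its charge in electric double layers, so its electrodes are made porous in order to enlarge their contact with the electrolyte. A flat, isolated interface at dimensionless voltage $g$ stores the charge $2\sinh(g/2)$ per unit area, by Grahame's formula \cite{Grahame}. In a porous electrode the double layers are curved and overlap. Concave parts of the electrode then store less than this, while tips store more \cite{LyuLin,Reindl}.

Li, Ji, Zhou and Zhu \cite{LJZZ} recently proposed to design electrodes by topology optimization. They maximize the net ionic charge of a steady Poisson--Nernst--Planck (PNP) system at fixed electrolyte volume, treat the electrode as a dielectric of large permittivity, and penalize the interface by a Ginzburg--Landau energy. Their gradient flow finds wavy and petal-shaped structures, which differ from one initial design to the next. They attribute the gain in storage to the gain in interface area. This leaves a natural question. \emph{Once the volume and the interface area are both fixed, how much charge can be stored, and by which electrode?}

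Related questions are classical for quantities that are minima of energies. The method of interior parallels of P\'olya \cite{Polya} and Payne--Weinberger \cite{PW} bounds eigenvalues and torsional rigidity by area and perimeter; see \cite{AGS,ABG} for recent quantitative and doubly connected versions. For the \emph{linearized} Poisson--Boltzmann (PB) equation the charge is such an energy, and P\'olya's argument shows that slits are best among convex pores and among simply connected planar pores. For the nonlinear equation, that argument only bounds the free energy. The charge is the derivative of the free energy with respect to the voltage, and the inequality cannot be differentiated. The charge is also, up to normalization, the effectiveness factor of catalysis \cite{Aris,Bandle85}. There, maximum principles give Grahame's value as an upper bound under convexity assumptions, with corrections involving the minimum of the solution \cite{Sperb}. For general smooth domains, expansions at small Debye length are available \cite{LyuLin}. To our knowledge, the sharp bound in terms of volume and interface has not been obtained for the nonlinear charge, even for convex pores. Nor are we aware of a proof of the Grahame bound for nonconvex planar pores.

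In this work, we study the sharp-interface, ion-blocking version of the model of \cite{LJZZ}. For an electrolyte region $G$ with interface $P(G)$ and charge $Q(G)$, we prove
\begin{equation}\label{slit}
Q(G)\le P(G)\,\sigma\big(|G|/P(G)\big),
\end{equation}
where $\sigma(R)$ is the charge per unit wall area of a slit of width $2R$. In the plane, \eqref{slit} holds for every design of finite perimeter. In higher dimensions it holds for mean-convex pores and fails in general. A remainder term in the planar inequality then identifies the local structure of nearly optimal electrodes.

Several tools are adapted from elsewhere. Conformal metrics built from a solution are classical for Liouville's equation \cite{Bandle80}, and parallel curves on surfaces go back to Fiala \cite{Fiala} and Hartman \cite{Hartman}. We prove the version that we need, which allows electrode islands, using the logarithmic approximation of distance \cite{Varadhan} and an entropy for the eikonal equation in the spirit of \cite{JinKohn}.

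The paper is arranged as follows. Section 2 sets up the model and states the results. Section 3 proves the storage bounds, and Section 4 applies them to the design problem. Section 5 gives examples, and Section 6 concludes.

\section{Model setting}
\subsection{Sharp interface model}
In \cite{LJZZ}, a phase field $\phi$ equals $1$ in the electrolyte and $0$ in the electrode. The concentrations $c_i$, with valences $z_1=1$ and $z_2=-1$, and the potential $\psi$ satisfy
\[
\nabla\cdot\big[D(\phi)(\nabla c_i+z_ic_i\nabla\psi-\alpha_0c_i\nabla\phi)\big]=0,\qquad
-\nabla\cdot[\epsilon(\phi)\nabla\psi]=c_1-c_2\quad\text{in }\Omega .
\]
The boundary $\partial\Omega$ consists of a reservoir $\Gamma_{\rm in}$, insulating walls $\Gamma_1$ and a current collector $\Gamma_2$. We take $\phi$ to be the indicator of a set $G$, and we take the electrode and the collector to be impermeable to ions ($\alpha_0=\infty$). No current flows, and all pores are taken to be in equilibrium with the reservoir. Thus $c_{1,2}=c^\infty e^{\pm u}$ in $G$, where $u=-\psi$. This is the definition of our model; we do not study its approximation by the diffuse one. Lengths are measured in Debye lengths, and permittivities are relative to that of the electrolyte.

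\begin{Assumption}\label{geom}
The domain $\Omega\subset\mathbb R^2$ and the interface length $P$ are of one of the following types, where $\partial^*G$ is the reduced boundary.

\textbf{(H1)}: $\Omega=(0,L_1)\times(0,L_2)$, with $\Gamma_{\rm in}$ the left side and $\Gamma_2$ the right side, and $P(G):=\Hone(\partial^*G\cap(\Omega\cup\Gamma_2))$.

\textbf{(H2)}: $\Omega$ is a bounded Lipschitz domain, $\Gamma_2$ is a nonempty relatively open part of its outer boundary, and $P(G):=\Hone(\partial^*G)$.
\end{Assumption}

These cover the rectangular and the annular domain of \cite{LJZZ}, respectively. A \emph{design} is a set $G\subset\Omega$ of finite perimeter and positive area. Fix a voltage $g>0$ and an electrode permittivity $\epsilon_m\in(0,\infty]$. Let $\epsilon=1$ in $G$ and $\epsilon=\epsilon_m$ in $\Omega\setminus G$. Set $X:=H^1(\Omega)$ if $\epsilon_m<\infty$. For an ideal conductor, $\epsilon_m=\infty$, set
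\[
X:=\{w\in H^1(\Omega):\nabla w=0\text{ a.e. in }\Omega\setminus G\},
\]
with the convention $\infty\cdot0=0$. In this case, islands of electrode have a floating potential.

The state $u$ is the unique minimizer of $\frac12\int_\Omega\epsilon|\nabla w|^2\dx+\int_G\cosh w\dx$ over $w\in X$ with $w=g$ on $\Gamma_2$ and $w=0$ on $\Gamma_{\rm in}$. Short circuits, for which there is no such $w$, are excluded. Let $\bar u$ be the minimizer without the condition on $\Gamma_{\rm in}$. By truncation, both functions take values in $[0,g]$. Each of $w=u,\bar u$ satisfies
\begin{equation}\label{weak}
\int_\Omega\epsilon\nabla w\cdot\nabla\zeta\dx+\int_G\zeta\sinh w\dx=0
\end{equation}
for all bounded $\zeta\in X$ vanishing on its Dirichlet boundary. Testing both equations with $(u-\bar u)^+$ gives $u\le\bar u$. Hence the total net charge satisfies
\[
Q(G):=\int_G\sinh u\dx\ \le\ \bar Q(G):=\int_G\sinh\bar u\dx .
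\]
With an interface weight $\gamma>0$, the counterpart of the optimization problem in \cite{LJZZ} is
\begin{equation}\label{opt}
\inf_{|G|=V_0}\mathcal W(G),\qquad \mathcal W(G):=\gamma P(G)-Q(G).
\end{equation}

\subsection{Optimality results}
The potential in a slit of width $2R$ is the even function $U$ with
\[
U''=\sinh U\quad\text{in }(-R,R),\qquad U(\pm R)=g .
\]
With $U_0:=U(0)\in(0,g)$, it satisfies $U'^2=2(\cosh U-\cosh U_0)$. Its charge per unit wall area is
\[
\sigma(R):=\int_0^R\sinh U\,\mathrm dr=U'(R)<\sigma_\infty:=2\sinh(g/2).
\]
Since $R\sinh U_0\le\sigma(R)\le R\sinh g$, we have $\sigma(0^+)=0$, while $U_0\to0$ and $\sigma(R)\to\sigma_\infty$ as $R\to\infty$. Let $\dR(v,y)$ be the distance from $(v,y)\in\mathbb R^2$ to the arc $\{(U(r),U'(r)):0\le r\le R\}$. We measure the deviation of a design from the slit by
\[
\mathcal D_R(G):=\int_G\dR(\bar u,|\nabla\bar u|)^2\dx .
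\]

\begin{Theorem}\label{planar}
Let Assumption \ref{geom} hold. For all $g,R>0$ there is $c=c(g,R)>0$ such that, for every $\epsilon_m\in(0,\infty]$ and every design $G$,
\begin{equation}\label{main}
\bar Q(G)+c\,\mathcal D_R(G)\le\sigma(R)P(G)+\sigma'(R)\big(|G|-RP(G)\big).
\end{equation}
In particular, taking $R=|G|/P(G)$,
\[
Q(G)\le P(G)\,\sigma\big(|G|/P(G)\big)<2\sinh(g/2)\,P(G).
\]
\end{Theorem}

\begin{Theorem}\label{convex}
Let $d\ge2$, and let $G$ be a bounded open subset of $\mathbb R^d$ or an open subset of a flat $d$-torus. Assume that $\partial G$ is nonempty and smooth, with area $P$ and nonnegative mean curvature (positive when $G$ is a ball). If $\Delta u=\sinh u$ in $G$ and $u=g$ on $\partial G$, then
\[
\int_G\sinh u\dx\le P\,\sigma(|G|/P).
\]
\end{Theorem}

By the comparison principle, the last bound also holds if $u\le g$ on $\partial G$, as happens for finite $\epsilon_m$.

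\begin{Theorem}\label{value}
Assume (H1), $\epsilon_m=\infty$ and $V_0=\theta|\Omega|$ with a fixed $\theta\in(0,1)$.
\begin{itemize}
\item[(i)] If $\gamma\ge\sigma_\infty$, then $0\le\inf\mathcal W\le\gamma L_2$.
\item[(ii)] If $\gamma<\sigma_\infty$, there is exactly one $R_\gamma>0$ such that
\begin{equation}\label{width}
\sigma(R_\gamma)-R_\gamma\sigma'(R_\gamma)=\gamma .
\end{equation}
For all sufficiently large $L_1$ and $L_2$,
\[
-\sigma'(R_\gamma)V_0\le\inf\mathcal W\le-\sigma'(R_\gamma)V_0+\big(\gamma+\sigma'(R_\gamma)+g\cosh g\big)L_2 .
\]
The upper bound is given by a comb with channels of width $2R_\gamma$.
\end{itemize}
The lower bounds hold for all $\epsilon_m$, $L_1$ and $L_2$.
\end{Theorem}

\begin{Theorem}\label{structure}
In case (ii), let $\Omega_n$ be rectangles whose sides both tend to infinity. Let $G_n=\Omega_n\setminus\overline{E_n}$ be designs, where $E_n\subset\Omega_n$ is a connected Lipschitz domain with $\Gamma_2\subset\partial E_n$. Assume that $|G_n|=\theta|\Omega_n|$ and $\mathcal W(G_n)/|G_n|\to-\sigma'(R_\gamma)$. Fix $\delta>0$. Then every $x\in G_n$ outside a set of area $o(|G_n|)$ lies in an open strip $S$ of width $2R_\gamma$ such that, within the disk $B_{1/\delta}(x)$,
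\begin{itemize}
\item each point of $S$ at distance at least $\delta$ from $\partial S$ belongs to $G_n$;
\item each point of $\partial S$ is at distance at most $\delta$ from $E_n$.
\end{itemize}
\end{Theorem}

\section{Comparison method}
We express the charge through a test function in \eqref{weak}. This function depends on the state and on a coordinate $r\in[0,R]$, which plays the role of the distance from the midplane of a slit. A pointwise inequality then reduces the problem to a geometric inequality for $r$.

\subsection{Sensitivity analysis of the slit}
Fix $g,R>0$. Let $\nu:=\sinh U_0$, and let $p$ be the derivative of the slit profile with respect to its initial value $U_0$:
\[
p''=p\cosh U,\qquad p(0)=1,\quad p'(0)=0 .
\]
On $[0,R]$ we have $p\ge\cosh r$, $p'\ge0$ and $U'\ge\nu r$. Define
\[
\Lambda:=pU'-\nu r,\qquad a:=p'-\tfrac12\Lambda,\qquad k:=a/U',\qquad b:=a+2k' .
\]
The Wronskian of $p$ and $U'$ is constant, so
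\begin{equation}\label{ids}
p\sinh U-p'U'=\nu,\qquad \Lambda'=2p'U',\qquad a'=\nu+pe^{-U}.
\end{equation}
Thus $\Lambda,a\ge0$. Both $a$ and $U'$ have a simple zero at $0$, so $k$ is smooth and positive on $[0,R]$. Differentiating $U(R)=g$ gives $\mathrm dU_0/\mathrm dR=-\sigma/p(R)$. Since $\sigma^2=2(\cosh g-\cosh U_0)$, it follows that
\begin{equation}\label{sens}
\sigma'(R)=\frac{\nu}{p(R)}>0,\qquad \sigma(R)-R\sigma'(R)=\frac{\Lambda(R)}{p(R)} .
\end{equation}
The right-hand side of \eqref{main} therefore equals $\big(\nu|G|+\Lambda(R)P(G)\big)/p(R)$.

\begin{Lemma}\label{ode}
We have $b^2\le2ka'$ on $[0,R]$.
\end{Lemma}
\begin{proof}
Put $\beta:=\cosh U_0-e^{-U}$, so that $\beta\ge\nu$ and $2\sinh U-U'^2=2\beta$. We use \eqref{ids}, $k'U'=a'-k\sinh U$ and $a''=(p'-pU')e^{-U}$ to compute
\begin{align}
U'b&=2a'-2k\beta\le2a',\label{o1}\\
(U'^2b)'&=U'\big(U'a'+2a''-2ae^{-U}\big)=\nu U'\big(U'-re^{-U}\big),\label{o2}\\
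(a'U')'&=e^{-U}(2p\beta-\nu)+\nu\sinh U\ge\nu pe^{-U}.\label{o3}
\end{align}
The right-hand side of \eqref{o2} lies between $-U'^2e^{-U}$ and $\nu U'^2$. As $U'$ increases, integration gives $-\int_0^re^{-U}\le b\le\nu r$. Hence $|b|\le a$ by \eqref{ids}.

The right-hand side of \eqref{o2} is also at least $-\frac14\nu r^2e^{-2U}\ge-\frac12\nu pe^{-U}$. By \eqref{o3}, the function $U'^2b+\frac12a'U'$ is nondecreasing, and it vanishes at $0$. Together with \eqref{o1}, this gives $U'|b|\le2a'$. Multiplying the two bounds for $|b|$ proves the claim for $r>0$, and continuity gives it at $r=0$.
\end{proof}

For $v\in[0,g]$ and $r\in[0,R]$, we introduce
\[
z:=e^{(v-U(r))/2},\qquad \eta(v,r):=p(r)+2k(r)(1-z),\qquad M(r):=\Lambda'-\tfrac12\Lambda U'=U'(p'+a).
\]
Note that $\eta_v=-kz<0$, $\eta(g,R)=p(R)$, $M\ge0$ and $M(0)=0$.

\begin{Lemma}\label{pointwise}
There is $c_*=c_*(g,R)>0$ such that, for all $v\in[0,g]$, $r\in[0,R]$ and $\xi,\omega\in\mathbb R^2$ with $|\omega|\le z$,
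\begin{equation}\label{calib}
\eta_v|\xi|^2+\eta_r\,\xi\cdot\omega+\eta\sinh v+c_*\dR(v,|\xi|)^2\le\nu+\tfrac12\Lambda\,\xi\cdot\omega+Mz^2 .
\end{equation}
\end{Lemma}
\begin{proof}
Let $B:=\eta_r-\frac12\Lambda=b+(2a-b)z$, and let $I$ be the left-hand side of \eqref{calib} minus the right-hand side, without the term containing $c_*$. Completing the square gives
\begin{equation}\label{square}
I\le-kz\Big(|\xi|-\frac{|B|}{2k}\Big)^2+z^2H(z),
\end{equation}
where, for fixed $r$,
\[
H(z):=\frac{(b+(2a-b)z)^2}{4kz}+\frac12\big(e^U-e^{-U}z^{-4}\big)(p+2k-2kz)-\nu z^{-2}-M .
\]
By \eqref{ids} and $a=kU'$,
\begin{align*}
H(1)&=aU'+p\sinh U-\nu-U'(p'+a)=0,\\
H'(1)&=U'(a-b)+2pe^{-U}-2k\sinh U+2\nu=2a'-2(kU')'=0 .
\end{align*}
Up to an affine function of $z$, $H$ equals
\[
\frac{b^2}{4k}z^{-1}-\nu z^{-2}+ke^{-U}z^{-3}-\Big(\frac p2+k\Big)e^{-U}z^{-4}.
\]
We subtract the tangent line at $z=1$ from each power, using
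\[
z^{-n}-1+n(z-1)=\frac{(z-1)^2}{z}\sum_{i=0}^{n-1}(n-i)z^{-i}.
\]
This yields
\[
H(z)=-\frac{(z-1)^2}{z}\bigg[2a'-\frac{b^2}{4k}+\frac{\nu}{z}+e^{-U}\Big(k+\frac{3p+2k}{2z}+\frac{p+k}{z^2}+\frac{p+2k}{2z^3}\Big)\bigg].
\]
By Lemma \ref{ode}, the bracket is at least $\frac32a'\ge\frac32\nu$. Moreover, $z$ and $k$ are bounded above and below by positive constants, $v-U=2\log z$, and $B/(2k)=U'+(2a-b)(z-1)/(2k)$. Hence \eqref{square} implies
\[
I\le-c_*\big[(|\xi|-U'(r))^2+(v-U(r))^2\big]\le-c_*\dR(v,|\xi|)^2 .\qedhere
\]
\end{proof}

\subsection{Interior parallels in the counterion metric}
The function $t$ in the next lemma should be thought of as the distance from the exterior of $G$ in the metric $e^v|\mathrm dx|^2$, with electrode islands crossed at no cost.

\begin{Lemma}\label{parallel}
Let $G\subset\mathbb R^2$ be a bounded set of finite perimeter, let $v\in H^1_{\rm loc}(\mathbb R^2)$ satisfy $0\le v\le g$, and let $m\in C^1([0,\infty))$ be nonnegative with $m$ and $m'$ bounded. There is a compactly supported Lipschitz function $t\ge0$ such that $|\nabla t|\le e^{v/2}\mathbf 1_G$ a.e. and
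\begin{equation}\label{par}
-\int_G\Big(m'(t)e^v+\frac12m(t)\nabla t\cdot\nabla v\Big)\dx\le e^{g/2}\,(\sup m)\,\Hone(\partial^*G).
\end{equation}
\end{Lemma}
\begin{proof}
In Steps 1--4, we assume that $v$ is smooth and that $G$ is open with smooth boundary. Let $K_0,\dots,K_N$ be the components of $\mathbb R^2\setminus G$, with $K_0$ unbounded. Let $\mathbf n$ be the unit normal pointing into $G$, and put $\rho:=e^{v/2}$.

\emph{Step 1 (Construct a regularized distance)}: Fix $\varepsilon>0$. For $\lambda\in[0,1]^N$, let $w$ solve
\[
\varepsilon^2\Delta w=\rho^2w\ \text{ in }G,\qquad w=1\ \text{ on }K_0,\qquad w=\lambda_i\ \text{ on }K_i\quad(i\ge1).
\]
Then $0\le w\le1$. The set of $\lambda$ for which $\partial_{\mathbf n}w\le0$ on $\partial G$ is compact and contains $(1,\dots,1)$. Choose $\lambda$ in this set with the smallest sum of entries.

The zero set of $w$ is open, by the strong maximum principle, Hopf's lemma and $\partial_{\mathbf n}w\le0$. It is also closed and misses $K_0$, so $w>0$. For each $i\ge1$, the derivative $\partial_{\mathbf n}w$ vanishes somewhere on $\partial K_i$. Otherwise we could decrease $\lambda_i$ slightly. This would subtract a nonnegative solution vanishing on the other components, and so would preserve all the constraints.

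Set $t:=-\varepsilon\log w\ge0$ and $s:=|\nabla t|$. The function $t$ is smooth on $\overline G$, constant on each $K_i$ and zero on $K_0$. It satisfies
\begin{equation}\label{eik}
\varepsilon\Delta t=s^2-\rho^2\ \text{ in }\overline G,\qquad \partial_{\mathbf n}t=s\ \text{ on }\partial G .
\end{equation}
Thus $\Delta t<0$ wherever $s=0$ in $\overline G$. In particular, $t$ has no local minimum in $G$. The set $G\cap\{s=0\}$ is null, since $D^2t=0$ a.e. on it. At a point of $\partial K_i$ where $s=0$, we have $\partial_{\mathbf n}^2t=\Delta t<0$. Hence, for $i\ge1$, every neighborhood of $K_i$ contains points where $t<t|_{K_i}$.

\emph{Step 2 (Show that the total curvature is nonpositive)}: By Sard's theorem, almost every level set $\{t=\tau\}$ is a finite union of smooth Jordan curves in $G$, on which $s>0$. On each curve, $\nabla t$ points into the enclosed region. If it did not, $t$ would attain its minimum over that region at an interior point. This point cannot lie in $G$. It therefore lies in some $K_i$, which is then enclosed by the curve. So $i\ge1$, which contradicts Step 1.

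By the theorem of turning tangents, the integral of $\nabla\cdot(\nabla t/s)$ over each curve is $-2\pi$. The coarea formula gives
\begin{equation}\label{curv}
\int_Gm(t)\Big(\Delta t-\frac{D^2t(\nabla t,\nabla t)}{s^2}\Big)\dx=\int_Gm(t)\,s\,\nabla\cdot\frac{\nabla t}{s}\dx\le0 .
\end{equation}

\emph{Step 3 (Derive an entropy inequality)}: For $0<\delta\le1$, let $\ell_\delta:=\log(\sqrt{s^2+\delta^2}/\rho)$ and $Y:=(1-\ell_\delta)\nabla t$. Also write $\ell:=\log(s/\rho)$. Then
\[
\nabla\cdot Y=\Delta t-\frac{D^2t(\nabla t,\nabla t)}{s^2+\delta^2}-\ell_\delta\Delta t+\frac12\nabla t\cdot\nabla v .
\]
On $\partial G$ we have $Y\cdot\mathbf n\le s(1-\log(s/\rho))\le\rho\le e^{g/2}$. Apply the divergence theorem to $m(t)Y$ and let $\delta\to0$. The term $\ell_\delta\Delta t$ is bounded below uniformly in $\delta$, so Fatou's lemma applies to it. All other terms converge boundedly. By \eqref{eik} and \eqref{curv},
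\begin{equation}\label{entropy}
\begin{aligned}
0\le\frac1\varepsilon\int_Gm(t)\,\ell\,(s^2-\rho^2)\dx\le{}&e^{g/2}(\sup m)\Hone(\partial G)\\
&+\int_G\Big(m'(t)s^2(1-\ell)+\frac12m(t)\nabla t\cdot\nabla v\Big)\dx .
\end{aligned}
\end{equation}

\emph{Step 4 (Remove the regularization)}: The function $t$ does not depend on $m$, so we may also use \eqref{entropy} with $m\equiv1$. This gives
\[
\int_G\ell\,(s^2-\rho^2)\dx\le C\varepsilon\Big(1+\int_Gs\dx\Big).
\]
Since $\ell\,(s^2-\rho^2)\ge(s-\rho)^2$, the left-hand side tends to zero with $\varepsilon$, and $s\to\rho$ in $L^2(G)$. Distinguishing the cases $s\ge2\rho$ and $s<2\rho$, we find
\[
s^2|\ell|\le\tfrac43\,\ell\,(s^2-\rho^2)+4\rho|s-\rho| .
\]
Hence $s^2(1-\ell)\to e^v$ in $L^1(G)$. The functions $t$ vanish on $K_0$ and are bounded in $H^1(\mathbb R^2)$, so a subsequence converges weakly and a.e. Its limit satisfies $|\nabla t|\le\rho\mathbf 1_G$, and \eqref{entropy} gives \eqref{par}.

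\emph{Step 5 (Pass to general designs)}: There are smooth open sets $G_n$, contained in a fixed disk, with $\mathbf 1_{G_n}\to\mathbf 1_G$ a.e. and $\Hone(\partial G_n)\to\Hone(\partial^*G)$ \cite[Theorem 3.42]{AFP}. Let $v_n$ be mollifications of $v$. The corresponding functions $t_n$ are $e^{g/2}$-Lipschitz and vanish outside the disk. A subsequence converges uniformly, with gradients converging weakly-$*$ in $L^\infty$. Since $\mathbf 1_{G_n}\nabla v_n\to\mathbf 1_G\nabla v$ and $\mathbf 1_{G_n}e^{v_n/2}\to\mathbf 1_Ge^{v/2}$ in $L^2$, both the gradient bound and \eqref{par} pass to the limit.
\end{proof}

\subsection{Storage bound for planar designs}
\begin{proof}[Proof of Theorem \ref{planar}]
We assume (H2) in the first two steps.

\emph{Step 1 (Build the test function)}: Extend $\bar u$ to a function $v\in H^1(\mathbb R^2)$ with $0\le v\le g$. Let $T:=\int_0^Re^{U/2}$. Define $\hat r(\tau)$ by $\int_{\hat r(\tau)}^Re^{U/2}=\tau$ for $0\le\tau\le T$, and $\hat r(\tau):=0$ for $\tau\ge T$. Put $m:=(\Lambda e^{-U/2})\circ\hat r$. Since $M(0)=0$, this function is $C^1$, with
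\[
m'=-(Me^{-U})\circ\hat r\le0,\qquad \sup m=\Lambda(R)e^{-g/2}.
\]
Let $t$ be given by Lemma \ref{parallel}, and set $r:=\hat r\circ t$. Then $|\nabla r|\le z\mathbf 1_G$ and $m(t)\nabla t=-\Lambda(r)\nabla r$ a.e. Thus \eqref{par} reads
\[
\int_G\Big(M(r)z^2+\frac12\Lambda(r)\nabla v\cdot\nabla r\Big)\dx\le\Lambda(R)\,\Hone(\partial^*G).
\]
Let $\varphi:=\eta(v,r)$. Lemma \ref{pointwise}, with $\xi=\nabla v$ and $\omega=\nabla r$, gives
\begin{equation}\label{test}
\int_G\big(\nabla v\cdot\nabla\varphi+\varphi\sinh v+c_*\dR(v,|\nabla v|)^2\big)\dx\le\nu|G|+\Lambda(R)\,\Hone(\partial^*G).
\end{equation}
The state equation has not been used so far.

\emph{Step 2 (Use the state equation)}: Outside $G$ we have $\nabla\varphi=\eta_v\nabla v$ a.e. Therefore $\varphi|_\Omega\in X$, and $\nabla v\cdot\nabla\varphi\le0$ outside $G$. The function $t$ vanishes on the unbounded component of $\mathbb R^2\setminus\overline\Omega$. Hence $r=R$ and $\varphi=p(R)$ on $\Gamma_2$. Taking $\zeta=\varphi-p(R)$ in \eqref{weak}, we obtain
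\begin{equation}\label{charge}
p(R)\bar Q(G)=\int_\Omega\epsilon\nabla v\cdot\nabla\varphi\dx+\int_G\varphi\sinh v\dx\le\int_G\big(\nabla v\cdot\nabla\varphi+\varphi\sinh v\big)\dx .
\end{equation}
Now \eqref{test} and \eqref{sens} give \eqref{main} with $c=c_*/p(R)$.

\emph{Step 3 (Treat the rectangle)}: Under (H1), reflect $G$ and $\bar u$ evenly across $x_1=0$ and then repeatedly across the horizontal sides. This fills $(-L_1,L_1)\times(0,nL_2)$ with $2n$ copies of the design. The resulting set has area $2n|G|$ and perimeter at most $2nP(G)+4L_1$ in $\mathbb R^2$. Apply Step 1 to this set and the reflected function. Every copy of $\Gamma_2$ lies on the outer boundary, so \eqref{charge} holds on each copy of $\Omega$. Summing gives
\[
2n\big(p(R)\bar Q(G)+c_*\mathcal D_R(G)\big)\le2n\nu|G|+\Lambda(R)\big(2nP(G)+4L_1\big).
\]
Divide by $2n$ and let $n\to\infty$.
\end{proof}

\subsection{Storage bound for mean-convex pores}
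In higher dimensions we use Euclidean parallels and a different test function. By \eqref{ids},
\begin{equation}\label{Nid}
(p'-\nu r)'=p\cosh U-\nu=p'U'+pe^{-U}>0 .
\end{equation}
Hence $j:=(p'-\nu r)/U'$ is smooth and positive on $[0,R]$, with $j(0)=e^{-U_0}/\nu$. Put $h:=p+j$, so that $hU'=p'+\Lambda$.

\begin{Lemma}\label{ode2}
We have $j'^2\le\frac43e^Ujh$ on $[0,R]$.
\end{Lemma}
\begin{proof}
Differentiation gives
\[
(U'^2j')'=F,\qquad F:=U'\big(pU'\sinh U+\nu r\cosh U\big)\ge0 .
\]
Thus $j$ and $h$ are nondecreasing. Since $e^{-U}\le\nu j(0)\le j\sinh U$, we have $\cosh U\le(1+j)\sinh U$. With $\nu r\le U'$ and $p\ge1$, this gives $F\le2hU'^2U''$. Integration yields $0\le j'\le\frac23hU'$.

Next, $a\ge0$ and $\nu r\le p'$ imply $pU'\le3p'$. By \eqref{Nid},
\[
F\le p'U'(3\sinh U+\cosh U)\le2e^Up'U'\le\big(2e^UjU'\big)'.
\]
Integration yields $U'j'\le2e^Uj$. The claim is the product of the two bounds.
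\end{proof}

\begin{proof}[Proof of Theorem \ref{convex}]
\emph{Step 1 (Prove a pointwise inequality)}: Set
\[
w:=e^{U(r)-v},\qquad \chi(v,r):=hw-j,\qquad \mu(v,r):=\Lambda w .
\]
Then $\chi_v=-hw$, $\chi_r-\mu_v=(2hU'+j')w-j'$ and $\mu_r=U'(p'+hU')w$. For $\xi,\omega\in\mathbb R^d$ with $|\omega|\le1$, completing the square gives
\begin{equation}\label{calib2}
\chi_v|\xi|^2+(\chi_r-\mu_v)\,\xi\cdot\omega+\chi\sinh v-\mu_r-\nu\le\tilde H(w),
\end{equation}
where
\[
\tilde H(w):=\frac{((2hU'+j')w-j')^2}{4hw}+\frac12\Big(\frac{e^U}{w}-e^{-U}w\Big)(hw-j)-U'(p'+hU')w-\nu .
\]
By \eqref{ids} and \eqref{Nid},
\[
\tilde H(1)=p\sinh U-p'U'-\nu=0,\qquad \tilde H'(1)=(jU')'-p\cosh U+\nu=0 .
\]
Up to an affine function of $w$, $\tilde H$ equals
\[
\Big(\frac{j'^2}{4h}-\frac12e^Uj\Big)\frac1w-\frac12he^{-U}w^2 .
\]
This is concave on $(0,\infty)$ by Lemma \ref{ode2}. Hence $\tilde H\le0$.

\emph{Step 2 (Integrate along normals)}: Let $t:=\operatorname{dist}(\cdot,\partial G)$, $r:=(R-t)^+$ and $f:=\mu(u,r)\ge0$. The function $f$ is Lipschitz and equals $\Lambda(R)$ on $\partial G$. Outside the cut locus, which is null, $G$ is parametrized by inward normal segments. The Jacobian is $J=\prod_i(1-t\kappa_i)$, where the $\kappa_i$ are the principal curvatures and every factor is positive. Since
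\[
\partial_t\log J=-\sum_i\frac{\kappa_i}{1-t\kappa_i}\le-\sum_i\kappa_i\le0,
\]
integration by parts on each segment gives $-\int_G\nabla f\cdot\nabla t\dx\le\Lambda(R)P$. Moreover,
\[
-\nabla f\cdot\nabla t=\mu_v\nabla u\cdot\nabla r+\mu_r\quad\text{a.e. in }G .
\]
On $\{t\ge R\}$ both sides vanish, because $\Lambda(0)=\Lambda'(0)=0$.

The function $\varphi:=\chi(u,r)$ equals $p(R)$ on $\partial G$. Test the equation with $\varphi-p(R)$ and use \eqref{calib2} with $\xi=\nabla u$ and $\omega=\nabla r$. We obtain
\[
p(R)\int_G\sinh u\dx=\int_G\big(\nabla u\cdot\nabla\varphi+\varphi\sinh u\big)\dx\le\nu|G|+\Lambda(R)P .
\]
By \eqref{sens}, the choice $R=|G|/P$ finishes the proof.
\end{proof}

\section{Optimal electrode structures}
\subsection{Optimal value and pore width}
\begin{proof}[Proof of Theorem \ref{value}]
In case (i), Theorem \ref{planar} gives $\mathcal W\ge0$, and a flat layer has $\mathcal W\le\gamma L_2$. We turn to (ii).

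\emph{Step 1 (Determine the width)}: Apply \eqref{main} to $G=\Omega=(0,R_1)\times(0,1)$ with $R_1\ne R$. Here $P=1$ and $\bar Q=\sigma(R_1)$. Also $\mathcal D_R>0$, because $\sigma(R_1)\neq\sigma(R)$ implies $\dR(g,\sigma(R_1))>0$. Thus $\sigma$ lies strictly below its tangent lines away from the point of contact, and is strictly concave.

Consequently $\sigma-R\sigma'$ is strictly increasing. Concavity also gives $0<R\sigma'(R)\le2(\sigma(R)-\sigma(R/2))$, so $R\sigma'(R)\to0$ both as $R\to0$ and as $R\to\infty$. Hence $\sigma-R\sigma'$ has range $(0,\sigma_\infty)$, and \eqref{width} has a unique solution. From now on $R=R_\gamma$. Then \eqref{main} implies
\begin{equation}\label{gap}
\mathcal W(G)\ge-\sigma'(R)|G|+c\,\mathcal D_R(G).
\end{equation}

\emph{Step 2 (Construct a comb)}: Let $N:=\lfloor(1+\theta)L_2/(4R)\rfloor$ and $l:=(V_0-L_2)/(2RN)$. As $L_1,L_2\to\infty$, we have $l/L_1\to2\theta/(1+\theta)<1$. So $0<l<L_1-1$ for large $L_1$ and $L_2$. Let $G$ be the union of the layer $(0,1)\times(0,L_2)$ and $N$ channels $[1,1+l)\times(y_i-R,y_i+R)$ with disjoint closures in $\Omega$. Then $|G|=V_0$, $P(G)=L_2+2Nl$, and $u=g$ on the electrode.

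In the $i$-th channel, $w:=U(x_2-y_i)-u$ satisfies $\Delta w=qw$ with a bounded coefficient $q\ge1$. We have $w\le0$ on the walls and on the closed end, and $w\le g$ at the mouth. By the maximum principle, $w\le ge^{1-x_1}$. Hence
\[
Q(G)\ge2Nl\,\sigma(R)-L_2\,g\cosh g .
\]
Using \eqref{width} and $2RNl=V_0-L_2$, we conclude that
\[
\mathcal W(G)\le\gamma L_2-\sigma'(R)(V_0-L_2)+L_2\,g\cosh g .\qedhere
\]
\end{proof}

These combs satisfy $|G|/P(G)\to R$ and $Q(G)/P(G)\to\sigma(R)$, and every $R>0$ arises from some $\gamma$. Thus \eqref{slit} is sharp at every voltage and every ratio of volume to interface.

\subsection{Structure of nearly optimal designs}
The last step below is a form of the known fact that equality in Modica's gradient bound forces a solution to be one-dimensional \cite{CGS}.

\begin{proof}[Proof of Theorem \ref{structure}]
Write $R=R_\gamma$, let $u_n$ be the function $\bar u$ of the design $G_n$, and put $e_n:=\dR(u_n,|\nabla u_n|)\mathbf 1_{G_n}$. By \eqref{gap}, $D_n:=\int e_n^2\dx=o(|G_n|)$. We have $u_n=g$ on $E_n$, and $u_n$ is continuous in $\Omega_n$ because $E_n$ is Lipschitz.

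\emph{Step 1 (Select good points)}: Testing \eqref{weak} with $\min(g-u_n,\tau)$ gives
\[
\int_{\{u_n>g-\tau\}}|\nabla u_n|^2\dx\le\tau|G_n|\sinh g .
\]
Let $c_0:=\frac12\dR(g,0)>0$ and fix $\tau\in(0,c_0)$. On $G_n\cap\{u_n>g-\tau\}$ we have $|\nabla u_n|+e_n\ge c_0$. This set therefore has area at most $C(\tau|G_n|+D_n)$, with $C$ independent of $\tau$ and $n$.

Choose $l_n\to\infty$ so slowly that $l_n^3D_n=o(|G_n|)$ and that $l_n$ is negligible compared with both sides of $\Omega_n$. Call $x\in G_n$ \emph{good} if
\[
u_n(x)\le g-\tau,\qquad B_{l_n}(x)\subset\Omega_n,\qquad \int_{B_{l_n}(x)}e_n^2\le1/l_n .
\]
By Fubini's theorem and Markov's inequality, the other points of $G_n$ have area at most $C\tau|G_n|+o(|G_n|)$. Since $\tau$ is arbitrary, it suffices to prove the assertion for all good points when $n$ is large. Suppose that it fails at good points $x_n$ along a subsequence, and translate $x_n$ to the origin.

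\emph{Step 2 (Pass to a local limit)}: Since $|\nabla u_n|\le\sigma(R)+e_n$, a subsequence converges weakly in $H^1_{\rm loc}(\mathbb R^2)$ and strongly in $L^2_{\rm loc}$ to a Lipschitz function $u_*\le g$. The function $u_n-\frac14|x|^2\sinh g$ is superharmonic. Indeed, it satisfies the local mean value inequality in $G_n$ by the equation, and outside $G_n$ because $u_n$ attains its maximum there. Averaging over small disks gives $u_*(0)\le g-\tau$. So the open set $O:=\{u_*<g\}$ contains the origin.

We claim that each compact subset of $O$ lies in $G_n$ for large $n$. Let $\overline{B_{2s}(y)}\subset O$, and suppose that $\overline{E_n}$ meets $B_s(y)$ for infinitely many $n$. The set $\overline{E_n}$ is connected and contains $\Gamma_2$. For large $n$ it therefore meets every circle $\partial B_\varrho(y)$ with $s<\varrho<2s$. With $f_n:=u_n-u_*$, almost every such circle satisfies
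\[
0<\Big(g-\max_{\overline{B_{2s}(y)}}u_*\Big)^2\le\max_{\partial B_\varrho(y)}f_n^2\le C_s\int_{\partial B_\varrho(y)}\big(f_n^2+|f_n||\nabla f_n|\big)\,\mathrm d\Hone .
\]
The integral of the right-hand side over $\varrho$ tends to zero. This contradiction proves the claim. Interior estimates now give $u_n\to u_*$ in $C^1_{\rm loc}(O)$, and
\[
\Delta u_*=\sinh u_*,\qquad \dR(u_*,|\nabla u_*|)=0\quad\text{in }O .
\]

\emph{Step 3 (Identify the slit)}: Let $O_0$ be the component of $O$ containing the origin. There $u_*\ge U_0>0$, so $u_*$ is not constant. Near a point of $O_0$ where $\nabla u_*\ne0$, write $u_*=U(\lambda)$ with a smooth function $\lambda$ taking values in $(0,R)$. The last two equations give $|\nabla\lambda|=1$ and $\Delta\lambda=0$. Then $2|D^2\lambda|^2=\Delta|\nabla\lambda|^2=0$, so $\lambda$ is affine. Extend it to $\mathbb R^2$ and put $S:=\{|\lambda|<R\}$.

Let $A$ be the component of $O_0\cap S$ containing the chosen point. By analyticity and continuity, $u_*=U(\lambda)$ on $\overline A$. At a point of $\partial A$, one of these two functions equals $g$, and hence both do. Thus $\partial A$ meets neither $O_0$ nor $S$, which shows that $O_0=A=S$.

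The first assertion of the theorem now holds for large $n$, by the claim in Step 2. If the second failed along a subsequence, then $u_*$ would solve $\Delta u_*=\sinh u_*$ near some point of $\partial S$. This is impossible, because $u_*$ attains its positive maximum $g$ there. Both assertions therefore hold at $x_n$ for large $n$, contrary to the choice of $x_n$.
\end{proof}

\section{Examples}
\textbf{Example 1} (Small interface weight): As $R\to0$, \eqref{ids} gives $\Lambda'(r)=(1+o(1))\,r^2\sinh2g$ uniformly on $[0,R]$, and $p(R)\to1$. By \eqref{sens} and \eqref{width}, the optimal half-width at fixed $g$ satisfies
\[
R_\gamma=(1+o(1))\Big(\frac{3\gamma}{\sinh2g}\Big)^{1/3}\quad\text{as }\gamma\to0 .
\]
It increases with $\gamma$ and tends to infinity as $\gamma$ approaches Grahame's value $2\sinh(g/2)$.

\medskip
\textbf{Example 2} (Minimal surfaces): Each side of an embedded triply periodic minimal surface has zero mean curvature, so Theorem \ref{convex} applies to it. An electrode shaped as a gyroid or a Schwarz surface therefore stores no more charge than parallel plates with the same porosity and specific surface area. This holds at every voltage and every period length.

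\medskip
\textbf{Example 3} (Pillars): The classical capacity estimate for a thin wire shows that the curvature assumption in Theorem \ref{convex} cannot be dropped. In the torus $\mathbb R^3/(3\mathbb Z)^3$, let $G$ be the complement of a closed cylinder of radius $\varrho<\frac12$ around the $x_3$-axis. Then $P=6\pi\varrho$. Integration along radial segments and the Cauchy--Schwarz inequality give $g^2\le C|\log\varrho|\,\|u\|_{H^1(G)}^2$. Testing the equation with $g-u$, we find
\[
g\int_G\sinh u\dx=\int_G\big(|\nabla u|^2+u\sinh u\big)\dx\ge\frac{g^2}{C|\log\varrho|}.
\]
So the charge per unit area is unbounded as $\varrho\to0$. In a cross-section, the pillar is an island held at the voltage $g$ from outside the plane. This is consistent with Theorem \ref{planar}, where the voltage is applied only through $\Gamma_2$.

\section{Conclusion}
We have determined the sharp bound on the charge of an ion-blocking Poisson--Boltzmann electrode in terms of electrolyte volume and interface area, for all planar designs and for mean-convex pores in any dimension. In both cases it is the charge of a slit. For an ideal conductor in a large rectangle, this gives the optimal value of \eqref{opt} up to a boundary term, the optimal pore width \eqref{width}, and the local shape of nearly optimal connected electrodes. The results do not cover electrodes that ions can penetrate, such as those with $\alpha_0=1$ simulated in \cite{LJZZ}. They also leave open the best three-dimensional electrode without a curvature assumption.

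\begin{thebibliography}{99}
\bibitem{AGS} V. Amato, N. Gavitone and R. Sannipoli, On the optimal sets in P\'olya and Makai type inequalities, arXiv:2410.06858.
\bibitem{AFP} L. Ambrosio, N. Fusco and D. Pallara, \emph{Functions of Bounded Variation and Free Discontinuity Problems}, Oxford University Press, 2000.
\bibitem{ABG} T. V. Anoop, V. Bobkov and M. Ghosh, Reverse Faber--Krahn inequality for planar doubly connected domains, arXiv:2509.17480.
\bibitem{Aris} R. Aris, \emph{The Mathematical Theory of Diffusion and Reaction in Permeable Catalysts}, Vol. 1, Oxford University Press, 1975.
\bibitem{Bandle80} C. Bandle, \emph{Isoperimetric Inequalities and Applications}, Pitman, 1980.
\bibitem{Bandle85} C. Bandle, A note on optimal domains in a reaction-diffusion problem, \emph{Z. Anal. Anwend.} 4 (1985), 207--213.
\bibitem{CGS} L. Caffarelli, N. Garofalo and F. Seg\`ala, A gradient bound for entire solutions of quasi-linear equations and its consequences, \emph{Comm. Pure Appl. Math.} 47 (1994), 1457--1473.
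\bibitem{Fiala} F. Fiala, Le probl\`eme des isop\'erim\`etres sur les surfaces ouvertes \`a courbure positive, \emph{Comment. Math. Helv.} 13 (1941), 293--346.
\bibitem{Grahame} D. C. Grahame, The electrical double layer and the theory of electrocapillarity, \emph{Chem. Rev.} 41 (1947), 441--501.
\bibitem{Hartman} P. Hartman, Geodesic parallel coordinates in the large, \emph{Amer. J. Math.} 86 (1964), 705--727.
\bibitem{JinKohn} W. Jin and R. V. Kohn, Singular perturbation and the energy of folds, \emph{J. Nonlinear Sci.} 10 (2000), 355--390.
\bibitem{LJZZ} J. Li, X. Ji, S. Zhou and S. Zhu, Maximization of supercapacitor storage via topology optimization of electrode structures, arXiv:2511.20969.
\bibitem{LyuLin} J.-H. Lyu and T.-C. Lin, Asymptotic analysis of boundary layer solutions to Poisson--Boltzmann type equations in general bounded smooth domains, arXiv:2506.20953.
\bibitem{PW} L. E. Payne and H. F. Weinberger, Some isoperimetric inequalities for membrane frequencies and torsional rigidity, \emph{J. Math. Anal. Appl.} 2 (1961), 210--216.
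\bibitem{Polya} G. P\'olya, Two more inequalities between physical and geometrical quantities, \emph{J. Indian Math. Soc.} 24 (1960), 413--419.
\bibitem{Reindl} A. Reindl, M. Bier and S. Dietrich, Electrolyte solutions at curved electrodes. I. Mesoscopic approach, arXiv:1703.09591.
\bibitem{Sperb} R. Sperb, \emph{Maximum Principles and Their Applications}, Academic Press, 1981.
\bibitem{Varadhan} S. R. S. Varadhan, On the behavior of the fundamental solution of the heat equation with variable coefficients, \emph{Comm. Pure Appl. Math.} 20 (1967), 431--455.
\end{thebibliography}
\end{document}
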